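# Safe Submodular Pruning: A Square-Root Law and a Barrier to Derandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground-set pruning deletes elements from a submodular maximization instance before a solver is run. Known guarantees concern small cores and give up a constant fraction of the optimum. We study *safe pruning*: how many elements can be deleted if nearly all of the optimum must survive on every run? The answer does not grow with the ground set. With cardinality budget $k$ and polynomially many value queries, deleting $d=o(k)$ elements from a large ground set costs a
$$(1+o(1))\sqrt{\frac{2d}{\pi k}}$$
fraction of the optimum in the worst case. We prove matching upper and lower bounds, including the constant, for both monotone and non-monotone objectives. Thus even one deletion costs order $1/\sqrt k$, and only about $\frac\pi2\varepsilon^2k$ deletions are possible at loss $\varepsilon$. Reading the whole instance does not remove the barrier. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, polynomial-size circuits lose $\Omega(\sqrt{d/k})$ on explicit coverage instances whenever $d\le k^{1-\Omega(1)}$. Deleting $d$ of the $n$ elements at random loses only $d/n$ in expectation, so pruning cannot be derandomized.

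## 1 Introduction

**Pruning with a guarantee.** A pruning algorithm replaces a ground set $N$ of size $n$ by a core $P$ that should still contain a good solution of size $k$. Nath and Kuhnle [2] formalized this requirement as *containment*, and Kuhnle [1] studied its limits. For monotone submodular objectives, the greedy set contains a $(1-1/e)$-approximate solution, and a core holding about $\varepsilon n/60$ elements cannot guarantee more than $1-1/e+\varepsilon$. For non-monotone objectives, $O(k/\varepsilon)$ elements suffice for $1/2-\varepsilon$.

**Why safety matters.** A user who pays for an exact solver may not accept losing a third of the optimum in preprocessing. Such a user would fix a small tolerance and delete as much as it permits. Random deletion has small expected loss, but an unlucky run can remove the only valuable element. We therefore ask for a guarantee that holds on every run. Since coins can then be fixed, this amounts to asking for a deterministic algorithm.

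**Problem 1.1 (Safe Pruning).** Given a submodular $f\colon 2^N\to\mathbb R_{\ge0}$, a budget $k$ and a number $d$, deterministically find $D\subseteq N$ with $|D|=d$ whose *loss*
$$\operatorname{loss}_k(D)=1-\frac{\max\{f(S):S\subseteq N\setminus D,\ |S|\le k\}}{\mathrm{OPT}_k}$$
is small. Here $\mathrm{OPT}_k=\max_{|S|\le k}f(S)$, and the loss is $0$ if $\mathrm{OPT}_k=0$.

In the language of [1], the pruning budget is $p=n-d$ and the containment factor at budget $k$ is $1-\operatorname{loss}_k(D)$.

**The gap.** The hardness theorem of [1] says nothing when most elements are kept. There are two natural guesses for this regime. All but $k$ elements lie outside an optimal solution, so safe deletions might be plentiful when $n$ is huge. Failing that, an average optimal element contributes at most $\mathrm{OPT}_k/k$, so $d$ well-chosen deletions might cost $O(d/k)$. We show that both guesses are wrong.

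### 1.1 Contributions

- **A tight square-root law.** For monotone $f$, deleting any $d$ elements that greedy did not select loses at most $\sqrt{2d/(\pi k)}$. Disjoint greedy runs extend this to non-monotone $f$ (Theorem 3.1). No deterministic polynomial-query algorithm improves the leading constant, even for $d=1$ (Theorem 3.2 and Corollary 3.3).

- **Failure probabilities and saturation.** The same constant determines the best failure exponent of randomized pruning (Corollary 3.4). For deterministic algorithms, $O(k)$ deletions already cost almost the full $1/e$, as much as deleting all but $k$ elements (Theorem 3.5).

- **Explicit instances.** A loss of $\Omega(\sqrt{d/k})$ remains necessary for Max-$k$-Coverage when the set system is given in full, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Theorem 4.1). The bound holds for non-uniform circuits, so it covers trained pruners with deterministic inference.

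| Question | Setting | Prior | This paper |
|---|---|---|---|
| What do $d\ll k$ safe deletions cost? | Monotone | At most $1/e$ | $\sqrt{2d/(\pi k)}\pm O(d/k)$ |
| Does non-monotonicity add to the cost? | Non-monotone | At most $1/2+\varepsilon$ | The same law |
| When does the $1-1/e$ barrier begin? | Monotone, deterministic | By $p\approx\varepsilon n/60$ | Already at $p=n-O_\varepsilon(k)$ |
| Does reading the instance help? | Explicit coverage | No bound known to us | Loss $\Theta(\sqrt{d/k})$ |

*Table 1: Summary of results. The first two rows take $n\ge k^3$. The last takes $d\le k^{1-\Omega(1)}$ and assumes $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.*

**Paper organization.** Section 2 gives notation and two standard facts. Section 3 treats value queries, Section 4 treats explicit instances, and Section 5 lists what remains open. Appendix A discusses related work, and Appendices B–E contain the full proofs.

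## 2 Preliminaries

Write $f(x\mid A)=f(A\cup\{x\})-f(A)$. Submodularity means that $f(x\mid A)\ge f(x\mid B)$ whenever $A\subseteq B$ and $x\notin B$. All objectives are non-negative.

A *greedy run* starts from $\emptyset$ and repeatedly adds an available element of largest marginal gain. It stops after $k$ picks, or earlier if no gain is positive. *Sequential disjoint greedy* [1] performs $\ell$ runs, each on the elements that earlier runs did not pick. It uses $O(\ell kn)$ queries.

**Fact 2.1 (Thinning [5]).** Let $F$ be submodular. If a random set $R\subseteq A$ contains each element of $A$ with probability $a$, not necessarily independently, then $\mathbb E F(R)\ge aF(A)+(1-a)F(\emptyset)$.

To see this, order $A$. The gain of each element of $R$ is at least its gain over all of its predecessors in $A$.

**Fact 2.2 (Disjoint averaging [1, 7]).** If $A_1,\dots,A_\ell$ are pairwise disjoint, then $\frac1\ell\sum_i f(O\cup A_i)\ge(1-1/\ell)f(O)$ for every $O$.

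Indeed, $\sum_i[f(O\cup A_i)-f(O)]\ge f(O\cup\bigcup_iA_i)-f(O)\ge-f(O)$.

**The randomized baseline.** Apply Fact 2.1 to an optimal solution. It shows that a uniformly random $d$-set $D$ satisfies $\mathbb E[\operatorname{loss}_k(D)]\le d/n$.

## 3 Safe Pruning with Value Queries

**How much can a missed element be worth?** An optimal element that greedy rejects may contribute far more than $\mathrm{OPT}_k/k$. The analysis in [1] replaces $b$ missed elements by a greedy prefix of length $b$. When $b$ is small, it pays to use a much longer prefix, of length about $\sqrt{bk}$, and to make room for it by thinning the rest of the optimum.

**Theorem 3.1 (Square-Root Containment).** Let $G$ be the union of $\ell$ sequential disjoint greedy runs, and let $D\subseteq N\setminus G$. For every $1\le k'\le k$ and every optimal solution $O$ at budget $k'$,
$$\operatorname{loss}_{k'}(D)\le\sqrt{\frac{2\,|O\cap D|}{\pi k'}}+\frac1\ell .$$
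If $f$ is monotone, one run suffices and the term $1/\ell$ can be dropped.

*Proof sketch (full proof in Appendix B).* Take $f$ monotone, $k'=k$ and $\mathrm{OPT}_k=1$. Let $b=|O\cap D|$, and let $1-y(t)$ be the greedy value after $t$ steps. Given this prefix, the missed elements are worth at most $-b\,y'(t)$. Making room for the prefix costs at most $(t/k)\,y(t)$. Hence
$$\operatorname{loss}_k(D)\le-b\,y'(t)+\frac tk\,y(t)\qquad\text{for all }t. \tag{1}$$
The right side has a Gaussian integrating factor, which produces $\pi$. ∎

*Remark (From recall to value).* The theorem applies to small cores as well. Suppose that any pruner, such as a learned one [22], misses at most $xk$ elements of an optimal solution. Its core may be worthless. For monotone $f$, adding the greedy set raises containment to at least $1-\sqrt{2x/\pi}$.

**Can a better choice of $D$ help?** Theorem 3.1 deletes arbitrary elements outside $G$. The next result shows that searching for better ones improves only lower-order terms.

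**Theorem 3.2 (Matching Hardness).** There are absolute constants $C$ and $k_0$ with the following property. Let $k\ge k_0$, $n\ge k^3$, $1\le b\le d\le n$ and $g\ge1$ be integers. Consider a randomized algorithm that makes at most $n^{g/4}$ value queries and outputs a $d$-set $D$. There is a monotone submodular $f$ on which, with probability at least $\frac12\binom db/\binom nb$,
$$\operatorname{loss}_k(D)\ge\Bigl(1-C\,\frac{b+g}{\sqrt{bk}}\Bigr)\sqrt{\frac{2b}{\pi k}} .$$
In particular, every deterministic algorithm with this query bound incurs this loss on some instance.

*Proof sketch (full proof in Appendix C).* Answer every query by a function of its size, essentially $1-y(|S|)$. Then plant a set $H\subseteq D$ of $b$ elements and a hidden set $T$ of $k-b$ elements. Without $T$, the elements of $H$ behave like all others. Together with $T$, they complete a perfect solution, and other elements are poor substitutes. We choose $y$ to make (1) nearly tight at every $t$, so that no mixture of $T$ with ordinary elements recovers the loss. ∎

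**Corollary 3.3 (The Square-Root Law).** Fix an integer $c\ge2$. Let $k$ be large, $n\ge k^3$ and $1\le d\le k$. Among deterministic algorithms that make at most $n^c$ queries and delete $d$ elements, the best worst-case loss is
$$\sqrt{\frac{2d}{\pi k}}\pm O_c\Bigl(\frac dk\Bigr).$$
This holds both for monotone objectives and for all non-negative submodular objectives.

Up to rounding, the number of safe deletions at a small loss $\varepsilon$ is therefore $(\frac\pi2\pm O_c(\varepsilon))\varepsilon^2k$. Randomized algorithms can delete more, but must then fail occasionally. The same quantity determines how often.

**Corollary 3.4 (Optimal Failure Exponent).** Fix an integer $c\ge2$, and let $n\ge k^3$ and $d\ge k$. Suppose that $\varepsilon\to0$, $\varepsilon^2k\to\infty$ and $\ln(1/\varepsilon)=o(\ln(n/d))$. Among randomized algorithms that make at most $n^c$ queries and delete $d$ elements, the least worst-case value of $\Pr[\operatorname{loss}_k(D)>\varepsilon]$ over monotone objectives is
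$$(d/n)^{(\pi/2+o(1))\,\varepsilon^2k}.$$

Both corollaries are proved in Appendix D.

**Where does the loss saturate?** For monotone $f$, keeping the greedy set caps the loss at $1/e$. Deterministic algorithms approach this cap after linearly many deletions in $k$.

**Theorem 3.5 (Saturation).** Let $0<\varepsilon\le1/2$ and $n\ge d\ge 6k(1+\ln(1/\varepsilon))/\varepsilon$. Every deterministic algorithm that makes fewer than $2^{\varepsilon k}$ queries and deletes $d$ elements has loss at least $1/e-2\varepsilon$ on some monotone submodular function.

*Proof.* See Appendix C.3. ∎

## 4 Safe Pruning of Explicit Instances

**Is the barrier an artifact of the oracle?** A pruner that feeds an integer-programming solver usually sees the whole instance, so nothing can be planted after it has run. We consider Max-$k$-Coverage. Here $N$ is an explicitly listed family of $n$ sets, and $f(S)$ is the size of the union of the sets in $S$.

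**Theorem 4.1 (Explicit Hardness).** There is an absolute constant $c_0>0$ with the following property. Fix $\eta>0$, an integer $\kappa\ge2$ and an integer function $1\le d(k)\le k^{1-\eta}$. Suppose that a polynomial-size circuit family, on every Max-$k$-Coverage instance with $k$ large and $n=k^\kappa$, outputs $d=d(k)$ sets $D$ with
$$\operatorname{loss}_k(D)\le c_0\sqrt{d/k}.$$
Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

*Proof sketch (full proof in Appendix E).* We combine many formulas into one coverage instance, divided into slots. If exactly one formula in a slot is satisfiable, the best choice for that slot leaves a particular point uncovered. Each set also covers a fixed random collection of such points, called its signature.

For every $D$, we can compute a satisfiability pattern under which the uncovered points lie in the signatures of $D$. Under that pattern, covering them without $D$ takes $\Omega(\sqrt{kd})$ other sets. A pruner with small loss therefore rules out one satisfiability pattern for any given list of formulas. This ability yields short proofs of unsatisfiability. ∎

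*Remark (Randomness is necessary).* By Markov's inequality, all but a $1/k$ fraction of the $d$-sets have loss at most $dk/n$. For large $\kappa$, this is smaller than $\sqrt{d/k}$ by any desired polynomial factor. So almost every output is good, yet under the theorem's assumption no small circuit always finds one. This is consistent with $\mathrm P=\mathrm{BPP}$, because we have no efficient test of whether a proposed deletion is good.

## 5 Conclusion

Safe pruning is limited by the solution size, however large the ground set is. Deleting $d\ll k$ elements costs $\sqrt{2d/(\pi k)}$ to first order, and greedy already attains this. For explicit coverage we matched the order of growth, but not the constant, and only for $d\le k^{1-\Omega(1)}$. We leave open whether the sharp constant holds for explicit instances, what the exact loss is at a fixed ratio $d/k$, and whether the law extends to matroids.

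## Appendix A. Additional Related Work

**Ground-set pruning.** The closest work is [1], which builds on [2]. We use its algorithm, along with its averaging and domination steps. A similar replacement of missed optimal elements by a greedy prefix appears in Rubinstein and Zhao [8]. The new step in Theorem 3.1 is to thin the surviving optimum and combine all prefix lengths.

**Screening and robustness.** Safe screening removes elements from submodular *minimization* instances without changing the optimum [9]. Deletion-robust summaries [10, 11] compete with the optimum that remains after an adversary deletes elements. Robust maximization [12] deletes elements from the chosen solution. In our problem the algorithm chooses the deletions, and the benchmark is the original optimum.

**Hardness constructions.** Hiding a set behind a function of cardinality goes back to Nemhauser and Wolsey [3]. Our overlap threshold follows the statistic of Harshaw et al. [4], which [1] also uses. We add the second planted set $H$ and the Gaussian profile. The agreement points in Appendix E use complementary sets in the manner of Lund and Yannakakis [19].

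**Excluding one pattern.** Ruling out one membership pattern is known as membership comparability [13, 14]. Beigi, Etesami and Gohari [15] show that black-box arguments cannot derive small deterministic circuits from it once the number of instances is superlogarithmic. See Ben Daniel [16] for recent work. We need only a nondeterministic consequence, Lemma E.2, which we prove in full and do not claim as new. Its covering step follows Ko [17] and Fortnow and Santhanam [18]. Related limits on matching a random guess deterministically are known for approximating witnesses [21] and for range avoidance [20].

## Appendix B. Full Proof of Theorem 3.1

**Proof overview.** Step 1 is imported from [1]. Steps 2 and 3 build a feasible solution for every prefix length and average the resulting bounds.

*Proof.* Prefixes of greedy runs retain the greedy property, so we write $k$ for $k'$. Normalize $f(O)=1$. Put
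$$b=|O\cap D|,\qquad \dot O=O\setminus D,\qquad L=\operatorname{loss}_k(D).$$
If $b=0$ then $L=0$, so assume $b\ge1$. Let $\xi=0$ if $f$ is monotone, and $\xi=1/\ell$ otherwise.

For $0\le j\le k$, let $S^i_j$ be the first $j$ picks of run $i$, or the whole run if it stopped earlier. Define
$$y_j=1-\frac1\ell\sum_if(S^i_j),\qquad \Delta_j=y_j-y_{j+1}.$$
Each prefix is feasible and avoids $D$. Hence $1\ge y_0\ge\dots\ge y_k\ge L\ge0$.

**Step 1 (Domination).** Fix $j<k$. Every $o\in O\cap D$ is available throughout every run, so
$$f(o\mid S^i_j)\le f(S^i_{j+1})-f(S^i_j).$$
This also holds after a run has stopped, since no gain is then positive. Submodularity and Fact 2.2 (or monotonicity) give
$$\frac1\ell\sum_if(\dot O\cup S^i_j)\ \ge\ \frac1\ell\sum_if(O\cup S^i_j)-b\Delta_j\ \ge\ 1-\xi-b\Delta_j .$$

**Step 2 (Thinning).** Pad $\dot O$ to size $k$ with dummy elements and remove $j$ of them uniformly at random. Let $R$ be the real elements that remain. Then $R\cup S^i_j$ avoids $D$ and has size at most $k$. Apply Fact 2.1 to $f(\,\cdot\,\cup S^i_j)$ and average over $i$ to get
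$$L\le\Bigl(1-\frac jk\Bigr)(\xi+b\Delta_j)+\frac jk\,y_j\le\xi+b\Delta_j+\frac jk\,y_{j+1}. \tag{2}$$
The last inequality uses $y_j-b\Delta_j\le y_{j+1}$.

**Step 3 (Integration).** Interpolate the $y_j$ linearly to a function $y$ on $[0,k]$, and set $y(t)=y_k$ for $t>k$. For every non-integer $t>0$,
$$L-\xi\le-b\,y'(t)+\frac tk\,y(t).$$
For $t<k$ this follows from (2) with $j=\lfloor t\rfloor$. For $t>k$ it follows from $y_k\ge L$.

Multiply by $w(t)=e^{-t^2/(2bk)}$. The right side becomes $-b\,(yw)'$. Integrating over $(0,\infty)$ gives
$$(L-\xi)\sqrt{\pi bk/2}\le b\,y_0\le b,$$
that is, $L\le\xi+\sqrt{2b/(\pi k)}$. ∎

## Appendix C. Full Proofs of Theorems 3.2 and 3.5

**Proof overview.** We define a planted family for a general profile $y$, choose the profile, and finish with a standard hiding argument.

### C.1 The planted family

Let $b,g\ge0$ and $h\ge1$ be integers with $k=b+g+h$, and let $0<\zeta<1$. A *profile* is a function
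$$y(t)=\int e^{-\lambda t}\,d\mu(\lambda),$$
where $\mu$ is a probability measure on $[1/h,\infty)$.

Let $H$ and $T$ be disjoint sets with $|H|=b$ and $|T|=g+h$. For $S\subseteq N$, put
$$u=|S\cap H|,\quad i=|S\cap T|,\quad v=|S\setminus(H\cup T)|+\min\{i,g\},\quad a=\frac{\max\{i-g,0\}}h .$$
Define the null and planted functions by
$$f_0(S)=\min\{1-\zeta,\ 1-y(|S|)\},$$
$$f_{H,T}(S)=\min\{1-\zeta,\ 1-y(u+v)+a\,y(v+b)\}.$$
Finally, let
$$\Gamma=\min_{0\le t\le k}\Bigl[y(t)-\min\Bigl\{1,\frac{k-t}h\Bigr\}\,y(t+b)\Bigr].$$

**Lemma C.1.** The following hold.

- **(P1)** Both functions are non-negative, monotone and submodular.
- **(P2)** $f_{H,T}(S)=f_0(S)$ if $|S\cap T|\le g$ or $|S|\ge k(1+\ln(1/\zeta))$.
- **(P3)** For $f_{H,T}$ we have $\mathrm{OPT}_k=1-\zeta$, and every $D\supseteq H$ has loss at least $\Gamma-\zeta$.

*Proof.* **(P1).** The function $f_0$ is a non-negative, nondecreasing, concave function of $|S|$.

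Mixtures and truncations preserve monotone submodularity. So for $f_{H,T}$ it suffices to treat $1-R$, where
$$R(S)=r^v(r^u-ar^b),\qquad r=e^{-\lambda},\quad\lambda\ge1/h .$$
We have $R(\emptyset)=1$. Also $R\ge0$, because $u\le b$ and $a\le1$. For $x\notin S$,
$$R(S)-R(S\cup\{x\})=\begin{cases}(1-r)R(S)&x\notin H\cup T,\\ (1-r)\,r^{u+v}&x\in H,\text{ or }x\in T\text{ and }i<g,\\ r^{v+b}/h&x\in T\text{ and }i\ge g.\end{cases}$$
All three expressions are non-negative, so $R$ is nonincreasing. Since $u$ and $v$ are nondecreasing in $S$, each expression is itself nonincreasing in $S$.

It remains to treat $x\in T$ and $S\subseteq S'$ with $i<g\le i'$, where primes refer to $S'$. Here $v'\ge v+1$. Since $(1-r)/r=e^\lambda-1\ge1/h$,
$$r^{v'+b}/h\le r^{u+v}\cdot r/h\le(1-r)\,r^{u+v}.$$

**(P2).** If $i\le g$, then $a=0$ and $u+v=|S|$. If $|S|\ge k(1+\ln(1/\zeta))$, then $u+v\ge|S|-h\ge h\ln(1/\zeta)$. As $y(t)\le e^{-t/h}$, both functions then equal $1-\zeta$.

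**(P3).** The set $H\cup T$ has size $k$ and $(u,v,a)=(b,g,1)$, so its value is $1-\zeta$. A feasible set avoiding $H$ has $u=0$ and $v+ah=|S|\le k$. Thus $a\le\min\{1,(k-v)/h\}$, and its value is at most $1-\Gamma$. ∎

### C.2 The Gaussian profile

**Lemma C.2.** Suppose that $b\ge1$ and $\theta:=(b+g)/\sqrt{bk}\le1/10$. Then some profile has
$$\Gamma\ge(1-O(\theta))\sqrt{2b/(\pi k)},$$
where the implied constant is absolute.

*Proof.* Put $m=b+g=k-h$. Since $\sqrt{b/k}\le\theta$, we have $m=\theta\sqrt{bk}\le\theta^2k$. Define
$$Z=\int_0^\infty e^{(m+b)\lambda-hb\lambda^2/2}\,d\lambda,\qquad z(t)=\frac1Z\int_0^\infty e^{(m+b-t)\lambda-hb\lambda^2/2}\,d\lambda,$$
and let $L_0=1/(hZ)$.

Substitute $x=\lambda\sqrt{hb}$ and note that $(m+b)/\sqrt{hb}\le3\theta$. This gives $Z=(1+O(\theta))\sqrt{\pi/(2hb)}$, and hence
$$L_0=(1\pm O(\theta))\sqrt{2b/(\pi k)}.$$
In particular, $L_0=O(\theta)$.

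Using $he^{\lambda b}-k\ge hb\lambda-m$, we obtain for all $t\ge0$
$$\begin{aligned}z(t)-\frac{k-t}h\,z(t+b)&=L_0\int_0^\infty(he^{\lambda b}-k+t)\,e^{(m-t)\lambda-hb\lambda^2/2}\,d\lambda\\&\ge L_0\int_0^\infty(hb\lambda-m+t)\,e^{(m-t)\lambda-hb\lambda^2/2}\,d\lambda=L_0 .\end{aligned}\tag{3}$$
The last integrand is the negative derivative of the exponential, so its integral is $1$.

The function $z$ uses rates below $1/h$, so we add an atom and shift:
$$y(t)=e^{-t/h}\,\frac{z(t)+2L_0}{1+2L_0}.$$
This is a profile. Fix $t\in[0,k]$ and let $\alpha=\min\{1,(k-t)/h\}$. Then $1-\alpha\in[0,1]$ and $1-\alpha\ge(t-m)/h$. By (3), and since $1+2x\ge e^x$ on $[0,1]$,
$$\begin{aligned}y(t)-\alpha\,y(t+b)&\ge e^{-t/h}\,\frac{z(t)-\alpha z(t+b)+2L_0(1-\alpha)}{1+2L_0}\\&\ge e^{-t/h}\,\frac{L_0\,(1+2(1-\alpha))}{1+2L_0}\ \ge\ \frac{e^{-m/h}L_0}{1+2L_0}.\end{aligned}$$
Both $m/h$ and $L_0$ are $O(\theta)$, which proves the lemma. ∎

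### C.3 Hiding the planted set

Let $T$ be a uniformly random subset, of a fixed size at most $k$, of a set with $n'$ elements. For any fixed $S$, a union bound over $g+1$ of the draws gives
$$\Pr[\,|S\cap T|>g\,]\le\binom k{g+1}\Bigl(\frac{|S|}{n'}\Bigr)^{g+1}. \tag{4}$$

*Proof of Theorem 3.2.* Take $C\ge10$, so that the claim is trivial unless $\theta\le1/10$. Set $h=k-b-g$ and $\zeta=1/k$, and use the profile of Lemma C.2. Since $\zeta\le\theta\sqrt{b/k}$, property (P3) gives the stated loss whenever $H\subseteq D$, provided $C$ is large enough.

Draw $H$ uniformly among the $b$-subsets of $N$. Then draw $T$ uniformly among the $(k-b)$-subsets of $N\setminus H$.

Fix the algorithm's coins and run it on $f_0$. Its queries and its output $D_0$ do not depend on $(H,T)$. Thus $H\subseteq D_0$ with probability $\binom db/\binom nb$.

Condition on $H$. By (P2), only queries of size below $k(1+\ln k)$ can distinguish $f_{H,T}$ from $f_0$. By (4), each does so with probability at most
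$$\Bigl(\frac{k^2(1+\ln k)}{n-b}\Bigr)^{g+1}\le n^{-(g+1)/4},$$
because $n\ge k^3$ and $k\ge k_0$. So with conditional probability at least $1-n^{-1/4}\ge1/2$, all answers agree and the algorithm also outputs $D_0$ on $f_{H,T}$.

Now average over the coins. For some fixed $(H,T)$, the output on $f_{H,T}$ contains $H$ with probability at least $\frac12\binom db/\binom nb$. ∎

*Proof of Theorem 3.5.* Take $b=0$, $g=\lfloor\varepsilon k\rfloor$, $h=k-g$, $\zeta=\varepsilon$ and $y(t)=e^{-t/h}$. Let $D_0$ be the output on $f_0$, and draw $T$ uniformly among the $k$-subsets of $D_0$.

By (P2) and (4), each query distinguishes the two functions with probability at most
$$\Bigl(\frac e\varepsilon\cdot\frac{k(1+\ln(1/\varepsilon))}{d}\Bigr)^{g+1}\le2^{-\varepsilon k}.$$
Hence for some $T\subseteq D_0$, the algorithm outputs $D_0$ on $f_{\emptyset,T}$. Feasible sets avoiding $T$ have value at most $1-e^{-k/h}$, while the optimum is $1-\varepsilon$. The loss is therefore at least
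$$e^{-1/(1-\varepsilon)}-\varepsilon\ge1/e-2\varepsilon.\qquad∎$$

## Appendix D. Proofs of Corollaries 3.3 and 3.4

*Proof of Corollary 3.3.* For the upper bound, apply Theorem 3.1 with $\ell=k$. This takes $O(k^2n)\le n^2$ queries and leaves at least $n-k^2\ge d$ elements outside $G$. Deleting any $d$ of them loses at most $\sqrt{2d/(\pi k)}+1/k$.

For the lower bound, apply Theorem 3.2 with $b=d$ and $g=4c$. It gives a monotone instance with loss at least $\sqrt{2d/(\pi k)}-C(d+4c)/k$. ∎

*Proof of Corollary 3.4.* Run greedy once and delete $d$ of the other elements uniformly at random. Fix an optimal $O$. By Theorem 3.1, loss above $\varepsilon$ requires $|O\cap D|\ge b:=\lfloor\pi\varepsilon^2k/2\rfloor+1$. This event has probability at most
$$\binom kb\Bigl(\frac d{n-k}\Bigr)^b\le\Bigl(O(\varepsilon^{-2})\,\frac dn\Bigr)^b=(d/n)^{(1-o(1))b}.$$

Conversely, take $g=4c$ and $b=\lceil(1+C'\varepsilon)\pi\varepsilon^2k/2\rceil$. For a large enough constant $C'=C'(c)$ and small $\varepsilon$, the loss in Theorem 3.2 exceeds $\varepsilon$. Since $b\le d/2$, it occurs with probability at least
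$$\tfrac12\bigl(d/(2n)\bigr)^b=(d/n)^{(1+o(1))b}.\qquad∎$$

## Appendix E. Full Proof of Theorem 4.1

**Proof overview.** The only imported theorem is Fact E.1. Lemma E.2 turns the exclusion of one satisfiability pattern into proofs of unsatisfiability. Lemma E.3 builds a coverage gadget that singles out the satisfiable formula in a list. We then join many gadgets through the signatures of Lemma E.4.

**Fact E.1 (Feige [6]).** Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas (YES) from those in which every assignment violates at least a $\gamma$ fraction of the clauses (NO).

Below, all formulas have this form, with $s$ variables and $5s/3$ clauses.

### E.1 Excluding one pattern

**Lemma E.2.** Let $m\le\operatorname{poly}(s)$. Suppose that a circuit $E$ of size $\operatorname{poly}(s)$ maps $m$-tuples of formulas to subsets of $[m]$. Suppose also that for every tuple $\Phi$ of YES and NO formulas, $E(\Phi)$ differs from the set of YES positions. Then a nondeterministic circuit of size $\operatorname{poly}(s)$ accepts all NO formulas and no YES formula.

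*Proof.* Let $A$ be a set of NO formulas. Call a tuple $\Phi$ *$A$-admissible* if all of its YES entries lie at positions in $E(\Phi)$ and its other entries are distinct members of $A$. Let $J(A)$ be the largest number of YES entries in such a tuple, or $-1$ if there is no such tuple. The function $J$ is monotone under inclusion.

Say that $A$ *refutes* $\psi$ if there are a tuple $\Phi$ and a position $i\in E(\Phi)$ such that:

1. $\Phi_i=\psi$;
2. the other entries are YES formulas at positions in $E(\Phi)$, or distinct members of $A$;
3. at least $J(A)$ of these other entries are YES.

Given $A$ and $J(A)$ as advice, this can be verified by guessing $\Phi$, $i$ and the satisfying assignments.

*Soundness.* If $\psi$ were YES, then $\Phi$ would be $A$-admissible with more than $J(A)$ YES entries. So no YES formula is refuted.

*Progress.* Let $B$ be a set of $m$ NO formulas. A tuple listing $B$ is $B$-admissible, so there is a $B$-admissible $\Phi$ with exactly $J(B)$ YES entries. By hypothesis, its YES positions form a proper subset of $E(\Phi)$. Thus some position in $E(\Phi)$ holds a formula $\psi\in B$. Since $J(B)\ge J(B\setminus\{\psi\})$, the set $B\setminus\{\psi\}$ refutes $\psi$.

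*Covering.* Suppose that $r\ge m$ NO formulas remain to be handled. Each $m$-subset of them yields a distinct pair $(A,\psi)$ in which $A$ refutes $\psi$. So some $A$ of size $m-1$ refutes at least
$$\binom rm\Big/\binom r{m-1}=\frac{r-m+1}m$$
of the others. Record $(A,J(A))$, and remove both $A$ and the formulas it refutes. This removes at least $r/m$ formulas.

There are $2^{O(s\log s)}$ formulas, so after $O(ms\log s)$ rounds fewer than $m$ remain. Record these as well. The circuit accepts a formula if it is recorded or is refuted by a recorded set. ∎

### E.2 The selection gadget

Let $\Theta$ be a set of *tags*, identified with distinct vectors of $\mathbb F_2^\rho$, where $\rho=\lceil\log_2|\Theta|\rceil$. Each tag $\tau$ comes with a formula $\varphi_\tau$. The gadget has three kinds of weighted points:

- a *position point* of weight $2$ for each $i\in[s]$;
- a *clause point* of weight $1$ for each index in $[5s/3]$;
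- an *agreement point* $(i,i',w)$ of weight $1/(s2^\rho)$ for all $i,i'\in[s]$ and $w\in\mathbb F_2^\rho$.

The total weight is at most $5s$.

For each tag $\tau$, position $i\in[s]$ and bit $\beta$, there is a set $(\tau,i,\beta)$. It covers:

- position point $i$;
- the indices of the clauses of $\varphi_\tau$ that are satisfied by $x_i=\beta$;
- all $(i,i',w)$ with $\langle\tau,w\rangle=1$, and all $(i',i,w)$ with $\langle\tau,w\rangle=0$.

**Lemma E.3.** Suppose that $\varphi_{\tau^*}$ is YES and all other $\varphi_\tau$ are NO. Put $K=33/\gamma$.

1. Some $s$ sets with tag $\tau^*$ cover every point.
2. If a family $\mathcal F$ leaves weight $U$ uncovered, then at most $K(U+|\mathcal F|-s)$ of its sets have a tag other than $\tau^*$.

*Proof.* For part 1, take the sets given by a satisfying assignment.

For part 2, let $z$ be the number of positions at which $\mathcal F$ has no set. Let $Q$ be the set of positions at which it has exactly one, and let $x$ be the number of its sets at the remaining positions. There are at most $x/2$ remaining positions, so
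$$s-|Q|\le z+x/2,\qquad|\mathcal F|-s\ge x/2-z .$$
Write $U=2z+U_{\rm cl}+U_{\rm ag}$ according to the kind of point. Then
$$\Lambda:=U+|\mathcal F|-s\ \ge\ z+x/2+U_{\rm cl}+U_{\rm ag}.$$

Let $\tau$ be a most frequent tag on $Q$, and let $t$ be the number of positions of $Q$ with other tags. Each position of $Q$ disagrees with at least $t$ others, so at least $|Q|t/2$ unordered pairs disagree.

For such a pair $\{i,i'\}$, the two inner products differ for half of all $w$. For each such $w$, one of $(i,i',w)$ and $(i',i,w)$ is uncovered. Therefore $U_{\rm ag}\ge|Q|t/(4s)$, and
$$t\le\frac{|Q|\,t}s+(s-|Q|)\le4U_{\rm ag}+z+x/2\le4\Lambda .$$
Together with $x\le2\Lambda$, this gives $t+x\le6\Lambda$. If $\tau=\tau^*$, at most $t+x$ sets have another tag, and we are done.

Otherwise, the sets with tag $\tau$ on $Q$ form a partial assignment to a NO formula. They miss at least $\gamma s$ clause points. Each of the other $t+x$ sets covers at most five clause points, so
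$$\gamma s\le U_{\rm cl}+5(t+x)\le31\Lambda .$$
Hence $|\mathcal F|\le s+x\le K\Lambda$. ∎

### E.3 The instance

For large $s$, set
$$k=s^{\lceil4/\eta\rceil},\quad n=k^\kappa,\quad d=d(k),\quad M=\bigl\lfloor\sqrt{k/d}\bigr\rfloor,\quad q=\Bigl\lfloor\frac{k-d}{2s}\Bigr\rfloor .$$
These parameters satisfy
$$M\ge s^2,\qquad d\le k-2qs\le d+2s,\qquad q\ge\frac k{4s}\ge\frac{dMs}4 . \tag{5}$$

There are $2q$ *slots*, with $q$ on side $0$ and $q$ on side $1$. Each slot has its own selection gadget, with tag set $\Theta=\{0,1,\dots,M\}\times\{0,1\}$. The input is a tuple $\Phi$ with one formula for each pair of a slot and a tag.

Slot $j$ also has $M$ *demand points* $(j,1),\dots,(j,M)$, each of weight $s/M$. A set of slot $j$ with tag $(a,\sigma)$ additionally covers every $(j,a')$ with $a'\ne a$. We say that this set has *type* $\sigma$.

So far there are $8qs(M+1)\le k^2$ sets. Add empty *filler* sets of type $0$ until there are $n$. Finally, enlarge each set of type $\sigma$, including the fillers, by a *signature*, which is a collection of demand points on side $\sigma$. The signatures are fixed in advance and do not depend on $\Phi$.

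The total weight is at most $2q\cdot6s\le6k$. All weights are multiples of $1/(s2^\rho M)$, so duplicating points gives an equivalent unweighted instance of polynomial size.

For a family $H$ and a slot $j$, let $a_H(j)$ be the least $a$ such that $(j,a)$ lies in the signature of a set of $H$. Put $a_H(j)=0$ if there is no such $a$. Call the points $(j,a_H(j))$ with $a_H(j)\neq0$ the *targets* of $H$. Each slot has at most one target.

**Lemma E.4.** For large $s$, the signatures can be chosen so that the following holds. Let $H$ be any family of $\lceil d/2\rceil$ sets of one type, and let $W$ be any family of at most $dM/4$ sets outside $H$. Then at least $q/4$ targets of $H$ lie in no signature of $W$.

*Proof.* Include each eligible point in each signature independently with probability $1/(dM)$. Fix $H$, of type $\sigma$, and fix $W$.

A slot on side $\sigma$ has a target with probability at least $1-e^{-1/2}$. Given the signatures of $H$, this target avoids the signatures of $W$ with probability at least $3/4$. The product exceeds $0.29$, and the $q$ slots are independent. By Hoeffding's inequality, the conclusion fails for $(H,W)$ with probability at most $e^{-q/400}$.

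There are at most $(n+1)^{2dM}=e^{O(dM\log s)}$ pairs $(H,W)$. Since $q\ge dMs/4$, a union bound completes the proof. ∎

### E.4 The reduction

*Proof of Theorem 4.1.* Put $c_0=1/(100K)$, and suppose that the pruning circuits exist. Hard-wire the signatures of Lemma E.4.

Given $\Phi$, build the instance and run the pruner to obtain $D$. By a fixed rule, choose a type $\sigma$ and a family $H\subseteq D$ of $\lceil d/2\rceil$ sets of that type. Output
$$E(\Phi)=\bigl\{\bigl(j,\ (a_H(j),\,1-\sigma)\bigr):\ j\text{ a slot}\bigr\}.$$
This map is computed by a circuit of size $\operatorname{poly}(s)$.

Suppose that the formulas at the positions $E(\Phi)$ are YES and all the others are NO. We show that the loss of $D$ then exceeds $c_0\sqrt{d/k}$.

**Step 1 (Before deletion).** In each slot, take the $s$ sets from part 1 of Lemma E.3. They cover everything except the targets of $H$, which $H$ covers. This uses $2qs+\lceil d/2\rceil\le k$ sets. So the optimum equals the total weight.

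**Step 2 (Counting stray sets).** Let $S\subseteq N\setminus D$ with $|S|\le k$, and let $U$ be the weight that $S$ leaves uncovered. Call a set *stray* if it is a filler or if its tag is not the YES tag of its slot. Let $W$ be the stray sets in $S$.

The gadget points of a slot are covered only by sets of that slot. Sum part 2 of Lemma E.3 over the slots, and account for the fillers using $K\ge1$. This gives
$$|W|\le K(U+|S|-2qs)\le K(U+d+2s).$$
If $|W|>dM/4$, then for large $s$,
$$U\ge\frac{dM}{4K}-d-2s\ge\frac{dM}{8K}\ge\frac{\sqrt{kd}}{16K}.$$

**Step 3 (Few stray sets).** Suppose instead that $|W|\le dM/4$. Since $H\subseteq D$, the families $W$ and $H$ are disjoint. By Lemma E.4, at least $q/4$ targets avoid the signatures of $W$.

A set that is not stray covers no target. Indeed, its signature lies on side $1-\sigma$, and its tag omits the target of its own slot. A stray set covers at most one target outside its signature, namely the one in its own slot.

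By (5), at least $q/4-dM/4\ge q/8$ targets are therefore uncovered. Hence
$$U\ge\frac q8\cdot\frac sM\ge\frac k{32M}\ge\frac{\sqrt{kd}}{32}.$$

**Step 4 (Conclusion).** In both cases $U\ge\sqrt{kd}/(16K)$. The optimum is at most $6k$, so
$$\operatorname{loss}_k(D)\ge\frac1{96K}\sqrt{d/k}>c_0\sqrt{d/k}.$$
This contradicts the pruner's guarantee.

Thus $E$ satisfies the hypothesis of Lemma E.2 for every large $s$. Composing the resulting nondeterministic circuits with the reduction of Fact E.1 gives $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which is equivalent to $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎
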